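# A Short Proof of the Álvarez-Miranda, Ljubić & Toth Theorem for Robust Combinatorial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a binary problem whose costs and knapsack coefficients are divided into blocks with interval uncertainty, where a block of size $n$ has its own integer level of conservatism $\Gamma\in\{0,\ldots,n\}$. Álvarez-Miranda, Ljubić and Toth reduced its robust counterpart to a family of deterministic problems, whose size is a product of one factor $n-\Gamma+2$ per block. We prove this theorem, with a misprint corrected, by comparing two partial sums of one sequence. The proof needs no duality, no optimization over an auxiliary variable and no induction. The same comparison lowers each factor to $\lceil (n-\Gamma)/2\rceil+1$, the number found by Lee and Kwon for a single block of costs.

## 1. Introduction and Motivation

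This note concerns binary optimization problems in which costs and knapsack coefficients are only known to lie in intervals. In the model of [Bertsimas and Sim(2003)], a *level of conservatism* $\Gamma$ limits how many of $n$ coefficients may rise above their nominal values. The largest increase that a solution can then suffer is measured by a *protection function*. For uncertain costs, Bertsimas and Sim reduced the robust problem to $n+1$ deterministic, or *nominal*, problems.

In [Álvarez-Miranda et al.(2013)] this number is lowered to $n-\Gamma+2$. The main theorem of that paper extends the reduction to any number of cost blocks and knapsack constraints, each with its own $\Gamma$. Uncertainty in the costs and in a fixed number of constraints is also treated in [Goetzmann et al.(2012)]. For one block of costs, [Lee and Kwon(2014)] showed that $\lceil (n-\Gamma)/2\rceil+1$ nominal problems suffice.

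The proof of Álvarez-Miranda, Ljubić and Toth dualizes the protection function, eliminates all dual variables but one, and linearizes the resulting positive parts. It then bounds the remaining dual variable, cuts its range into intervals and examines their endpoints. These steps are repeated for a constraint and for two blocks, and the general case is left to an induction. Dualization is also the tool in recent work on richer models, such as [Beck et al.(2026)] and [Tan and Gao(2026)].

The shortest alternative that we know of starts from the formula
$$\min_{\theta}\Big\{\Gamma\theta+\sum_i\max(a_i-\theta,0)\Big\}$$
for the sum of the $\Gamma$ largest numbers $a_i$ (see [Ogryczak and Tamir(2003)]). On that route one proves the formula, applies it to the deviations selected by a solution, linearizes the positive parts, and shows that some minimizer belongs to the required list.

**Our Contribution** We replace these steps by one line, (3) below, which never leaves linear expressions. It rests on the fact that if a sequence is first nonnegative and then nonpositive, its partial sums are largest where the sign changes. Hence there is no threshold formula to establish and nothing to linearize. The bound $n-\Gamma+2$ only records that the $\Gamma$-th one of a binary vector cannot occur before position $\Gamma$. The line applies to every binary vector, optimal or not (Lemma 1), so all cost blocks and constraints can be handled at once (Theorem 1). It also gives the saving of Lee and Kwon in every block (Corollary 1).

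The contribution is the proof. The identity in Lemma 1 is implicit in the works above and also follows from the threshold formula. Our index $p$ and the case $r=p$ of (3) appear in the proof of Lemma 1 of [Álvarez-Miranda et al.(2013)], where they serve to bound the dual variable. Our observation is that the same computation with an *arbitrary* $r$ makes the rest of that argument unnecessary. None of the cited results is used in our proofs.

## 2. Main Results

We begin with one block of variables $\mathbf{x}\in\{0,1\}^n$, in which the coefficient of $x_i$ lies in $[c_i,c_i+d_i]$. It does not matter whether the block belongs to the objective function or to a constraint. Number the variables so that $d_1\ge\dots\ge d_n\ge 0$, and put $d_{n+1}=0$ and $d_0=d_1$. For $\Gamma\in\{0,\ldots,n\}$, the protection function is

$$\beta(\mathbf{x})=\max\Big\{\sum_{i=1}^n d_ix_iu_i \;\Big|\; \sum_{i=1}^n u_i\le\Gamma,\ \mathbf{u}\in[0,1]^n\Big\}. \tag{1}$$

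Moving weight of $\mathbf{u}$ to a larger product $d_ix_i$ never lowers the sum. Thus $\beta(\mathbf{x})$ is the total deviation of the first $\Gamma$ ones of $\mathbf{x}$, or of all its ones if there are fewer.

For $r\in\{\Gamma,\ldots,n+1\}$, consider the affine function

$$g_r(\mathbf{x})=\Gamma d_r+\sum_{i=1}^{r}(d_i-d_r)x_i. \tag{2}$$

The last term of the sum has coefficient zero. In particular, we may give the symbol $x_{n+1}$ any value.

**Lemma 1** *For every $\Gamma\in\{0,\ldots,n\}$ and every $\mathbf{x}\in\{0,1\}^n$,*
$$\beta(\mathbf{x})=\min_{r\in\{\Gamma,\ldots,n+1\}}g_r(\mathbf{x}).$$

*Proof.* Let $x_{n+1}=\max(\Gamma-\sum_{i=1}^n x_i,\,0)$ be the unused part of $\Gamma$. Let $p$ be the position of the $\Gamma$-th one of $\mathbf{x}$, with $p=n+1$ if there are fewer ones and $p=0$ if $\Gamma=0$. Then $x_1+\dots+x_p=\Gamma$ and $p\ge\Gamma$. For every $r$,

$$\beta(\mathbf{x})=\sum_{i=1}^{p}d_ix_i=\Gamma d_r+\sum_{i=1}^{p}(d_i-d_r)x_i\;\le\;\Gamma d_r+\sum_{i=1}^{r}(d_i-d_r)x_i=g_r(\mathbf{x}), \tag{3}$$

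because the terms $(d_i-d_r)x_i$ are nonnegative for $i\le r$ and nonpositive for $i>r$. For $r=p$, the two sides of the inequality are the same expression. ∎

## 3. General Result

Let the binary variables form blocks $\mathbf{x}^1,\ldots,\mathbf{x}^K,\mathbf{y}^1,\ldots,\mathbf{y}^L$, indexed by $I^1,\ldots,I^K,J^1,\ldots,J^L$. Let $\Psi$ be any set of such binary vectors $(\mathbf{x},\mathbf{y})$, for instance those in a given polyhedron. Throughout, $k$ runs over $1,\ldots,K$ and $l$ over $1,\ldots,L$, and an infeasible problem has value $+\infty$. The nominal problem is

$$\min_{(\mathbf{x},\mathbf{y})\in\Psi}\Big\{\sum_k \mathbf{c}^k\cdot\mathbf{x}^k \;\Big|\; \mathbf{b}^l\cdot\mathbf{y}^l\le B^l\ \ \forall l\Big\}. \tag{P}$$

Now let the costs lie in $[c_i^k,c_i^k+d_i^k]$ and the knapsack coefficients in $[b_j^l,b_j^l+\delta_j^l]$. In each block, the deviations are sorted and extended at both ends as in Section 2. Let $\beta_X^k$ and $\beta_Y^l$ be the protection functions (1) of the blocks, with levels of conservatism $\Gamma_X^k$ and $\Gamma_Y^l$. The robust counterpart of (P) is

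$$ROPT=\min_{(\mathbf{x},\mathbf{y})\in\Psi}\Big\{\sum_k\big(\mathbf{c}^k\cdot\mathbf{x}^k+\beta_X^k(\mathbf{x}^k)\big) \;\Big|\; \mathbf{b}^l\cdot\mathbf{y}^l+\beta_Y^l(\mathbf{y}^l)\le B^l\ \ \forall l\Big\}. \tag{RP}$$

The functions (2) of the blocks are

$$g_r^k(\mathbf{x}^k)=\Gamma_X^kd_r^k+\sum_{i=1}^{r}(d_i^k-d_r^k)x_i^k,\qquad h_s^l(\mathbf{y}^l)=\Gamma_Y^l\delta_s^l+\sum_{j=1}^{s}(\delta_j^l-\delta_s^l)y_j^l .$$

Given indices $\mathbf{r}=(r^1,\ldots,r^K)$ and $\mathbf{s}=(s^1,\ldots,s^L)$, we substitute these functions for the protection functions:

$$F^{\mathbf{r},\mathbf{s}}=\min_{(\mathbf{x},\mathbf{y})\in\Psi}\Big\{\sum_k\big(\mathbf{c}^k\cdot\mathbf{x}^k+g_{r^k}^k(\mathbf{x}^k)\big) \;\Big|\; \mathbf{b}^l\cdot\mathbf{y}^l+h_{s^l}^l(\mathbf{y}^l)\le B^l\ \ \forall l\Big\}. \tag{4}$$

Up to a constant in the objective, (4) is problem (P) with other coefficients and right-hand sides. The following statement is Theorem 1 of [Álvarez-Miranda et al.(2013)], with the misprint described in Remark 1 corrected.

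**Theorem 1** *Let $\Gamma_X^k\in\{0,\ldots,|I^k|\}$ for all $k$ and $\Gamma_Y^l\in\{0,\ldots,|J^l|\}$ for all $l$. Then*
$$ROPT=\min_{\mathbf{r},\mathbf{s}}F^{\mathbf{r},\mathbf{s}},$$
*where $r^k\in\{\Gamma_X^k,\ldots,|I^k|+1\}$ and $s^l\in\{\Gamma_Y^l,\ldots,|J^l|+1\}$. Thus* (RP) *reduces to*
$$\prod_k\big(|I^k|-\Gamma_X^k+2\big)\prod_l\big(|J^l|-\Gamma_Y^l+2\big)$$
*nominal problems.*

*Proof.* By Lemma 1, each problem (4) replaces the protection functions by upper bounds. Its feasible points are therefore feasible for (RP) at no greater cost, so $ROPT\le F^{\mathbf{r},\mathbf{s}}$.

Conversely, take a feasible point of (RP) and choose in each block an index attaining the minimum in Lemma 1. For these indices the point is feasible for (4) at the same cost, so $\min_{\mathbf{r},\mathbf{s}}F^{\mathbf{r},\mathbf{s}}\le ROPT$. ∎

The proof also shows that an optimal solution of a problem (4) of least value is optimal for (RP). It does not use the disjointness of the blocks.

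The idea that every second index can be skipped is due to [Lee and Kwon(2014)]. Here it can be read off (3), for constraints as well as for costs.

**Corollary 1** *Under the assumptions of Theorem 1, problem* (RP) *reduces to*
$$\prod_k\Big(\Big\lceil\frac{|I^k|-\Gamma_X^k}{2}\Big\rceil+1\Big)\prod_l\Big(\Big\lceil\frac{|J^l|-\Gamma_Y^l}{2}\Big\rceil+1\Big)$$
*of the nominal problems* (4).

*Proof.* If $p\le n$, then (3) is also an equality for $r=p+1$, since the one additional term is zero. The set
$$R=\{r\in\{\Gamma,\ldots,n\}\mid r-\Gamma\text{ is odd}\}\cup\{n+1\}$$
has $\lceil(n-\Gamma)/2\rceil+1$ elements and always contains $p$ or $p+1$. So Lemma 1 holds with $r$ restricted to $R$, and the proof of Theorem 1 applies with this restriction in every block. ∎

**Remark 1** In the text of [Álvarez-Miranda et al.(2013)] available to us, the constraints in Theorem 1 lack the constant $\Gamma_Y^l\delta_{s^l}^l$, although Lemmas 2 and 4 of that paper include it. The constant is necessary. Take one variable $x$ with $c=1$, $d=0$, and one variable $y$ with $b=\delta=B=1$. Let $\Gamma_X=\Gamma_Y=1$, and let $\Psi$ be given by $x+y=1$. The robust constraint $2y\le1$ forces $x=1$, so $ROPT=1$. Without the constant, the problem with $s=1$ would admit $y=1$ and have value $0$.

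**Remark 2** The original theorem uses the levels of conservatism as indices, so they are integers there too. For a non-integer $\Gamma\in(0,n)$, define $x_{n+1}$ as before and let $p$ be the first index with $x_1+\dots+x_p\ge\Gamma$, so that $p\ge\lceil\Gamma\rceil$. In the two sums of (3) with upper limit $p$, replace $x_p$ by $\Gamma-\sum_{i<p}x_i$, which lies in $[0,x_p]$. Then (3) holds for the same reasons, and it is still an equality for $r=p$ because the altered term has coefficient zero. Hence Lemma 1 and Theorem 1 extend to real levels of conservatism, with $n-\lceil\Gamma\rceil+2$ indices $\lceil\Gamma\rceil,\ldots,n+1$ in each block.
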